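\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cV}[1]{\mathcal{V}_{#1}}
\newcommand{\cE}[1]{\mathcal{E}_{#1}}
\newcommand{\plim}{\mathop{p\text{-}\mathrm{lim}}}

\title[The price of finite lookahead]{The price of finite lookahead in non-alternating mean payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We interpolate between the alternating and non-alternating mean payoff games studied by T.~Meyerovitch and A.~Young, by letting the second player see $k$ moves ahead. When both graphs are irreducible, the value exceeds the non-alternating value by $c/k+o(1/k)$, where $c$ is the value of an alternating game on idempotent min-plus matrices. If the scores are also rational, then $c$ is rational and computable, the error is $O(1/k^2)$, and some finite lookahead attains the non-alternating value exactly when $c=0$. In contrast, it is undecidable whether the $1/k^2$ term has a prescribed coefficient. We also give a constrained system whose covering radius is attained by no deterministic encoder with bounded delay.
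\end{abstract}

\maketitle

\section{Introduction}

This note concerns a family of zero-sum games that joins the mean payoff games of A.~Ehrenfeucht and J.~Mycielski \cite{EM} to their non-alternating variant, due to T.~Meyerovitch and A.~Young \cite{MY1}. In each of them, Alice builds an infinite walk $(e_j)$ in a finite directed graph $G$, and Bob builds an infinite walk $(f_j)$ in a finite directed graph $H$. A score function $P:\cE{G}\times\cE{H}\to\R$ on pairs of edges is given, and Alice receives from Bob the amount
\begin{equation}\label{eq:payoff}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^nP(e_j,f_j).
\end{equation}

The games differ in what Bob knows when he chooses $f_j$. In the alternating game he knows $e_1,\dots,e_j$. In the non-alternating game he knows all of Alice's walk, which can be strictly better for him \cite[Example 4.3]{MY1}. We ask how much of the future he really needs. Let $\V_k$ be the value when he knows $e_1,\dots,e_{j+k}$, and let $\V_\infty$ be the non-alternating value.
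\begin{quote}
\emph{Is $\V_k=\V_\infty$ for some finite $k$? If not, how does $\V_k-\V_\infty$ decay?}
\end{quote}

The question has a direct meaning for the coding problem behind \cite{MY1}. Suppose that Alice writes arbitrary bits, that $H$ presents a constrained system, and that $P$ is the Hamming distance. Then $\V_\infty$ is the covering radius of the system \cite{EMS}. This is the proportion of bits that must be flipped, in the worst case, by an encoder that reads the whole message first. The number $\V_k$ is the corresponding proportion for a deterministic encoder that works with delay $k$.

We answer the question for irreducible $G$ and $H$. For all real scores, $k(\V_k-\V_\infty)$ converges, and its limit $c$ is the value of an explicit alternating game. For rational scores, $c$ is rational and computable, and there is a computable $L$ such that
\[
\frac{c}{k+L}\le\V_k-\V_\infty\le\frac{c}{k-L}\qquad(k\ge2L).
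\]
Thus, for rational scores, either a finite lookahead is as good as an infinite one or the loss has order exactly $1/k$, and one can decide which case holds. Examples show that this dichotomy fails for irrational scores, and that the next term of the expansion encodes the halting problem.

Lookahead in infinite games goes back to Hosch and Landweber \cite{HL}. For $\omega$-regular winning conditions, a player who can win with growing lookahead can win with bounded lookahead \cite{HKT,KZ}. Those proofs replace long blocks of moves by finitely many equivalence classes, an idea that we use as well. Zimmermann \cite{Zi} studied the trade between lookahead and quality for parity conditions with costs. In online optimization, Chung, Graham and Saks \cite{CGS} characterized the graphs on which a location problem can be solved optimally with finite lookahead. The closest quantitative result that we know is that of Garg and Pichkhadze \cite{GP}: the best competitive ratio for decoding ergodic Markov models with latency $k$ is $1+\Theta(1/k)$. Their lower bound is a worst case over a class of time-varying models. In our setting, too, the bound $\V_k-\V_\infty=O(1/k)$ is easy, since Bob can optimize one block at a time. What appears to be new is the exact asymptotic law for each individual game, with the resulting dichotomy and decision procedure. We rely on min-plus matrices as in \cite{Ga} and in \cite{MY2}, where $\V_\infty$ is shown to be rational and computable for primitive graphs and integer scores.

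Section~\ref{sec:def} defines the game with lookahead and the auxiliary game. Section~\ref{sec:main} proves the asymptotic formula and applies it to the covering radius. Section~\ref{sec:sharp} shows in what respects the formula is sharp, and Section~\ref{sec:open} lists some questions.

\section{Defining the game with lookahead}\label{sec:def}

Throughout, $G$ and $H$ are irreducible, that is, strongly connected with at least one edge. Loops and parallel edges are allowed. The walks of Alice and Bob begin at fixed vertices $v_0\in\cV{G}$ and $q_0\in\cV{H}$, and all strategies are pure. We write $|w|$ for the length of a walk and $\|\cdot\|$ for the maximum norm. A \emph{subwalk} consists of consecutive edges.

In the \emph{game with lookahead $k\ge0$}, the edges are chosen and announced in the order
\[
e_1,\dots,e_{k+1},\ f_1,\ e_{k+2},\ f_2,\ e_{k+3},\ f_3,\dots
\]
and the payoff is \eqref{eq:payoff}. So Bob sees $e_{j+k}$ before choosing $f_j$, and Alice sees $f_j$ before choosing $e_{j+k+1}$. If we record the unanswered edges as part of the position, this is a mean payoff game on a finite graph. By \cite{EM} it has a value $\V_k$. For the non-alternating game we use the following result.

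\begin{thm}[{\cite[Theorem 3.1]{MY1}}]\label{thm:MY}
The limit
\[
\V_\infty=\lim_{n\to\infty}\frac1n\max_{(e_1,\dots,e_n)}\ \min_{(f_1,\dots,f_n)}\ \sum_{j=1}^nP(e_j,f_j),
\]
over walks starting at $v_0$ and $q_0$, exists and is the equilibrium payoff of the non-alternating game. In particular, Alice has an infinite walk that earns at least $\V_\infty$ against every walk of Bob.
\end{thm}

Since Bob may ignore information, it follows that $\V_0\ge\V_1\ge\dots\ge\V_\infty$.

For the general theory we make two normalizations. First, we subtract $\V_\infty$ from $P$, so that $\V_\infty=0$. Second, let $d$ be the period of $H$ and let $(Q_i)_{i\in\Z/d\Z}$ be its cyclic classes, with $q_0\in Q_0$. We replace $G$ by the part of $G\times\Z/d\Z$ that is reachable from $(v_0,0)$, where each edge adds $1$ to the second coordinate. This changes none of the games. The new graph is irreducible, because $d$ repetitions of a closed walk in $G$ lift to a closed walk. Now each vertex $v$ of $G$ determines the class $Q_v$ in which Bob stands at the corresponding time.

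Let $w=(e_1,\dots,e_n)$ be a walk in $G$ from $v$ to $v'$, possibly empty. For $q\in Q_v$ and $r\in Q_{v'}$, put
\[
M(w)(q,r)=\min\Big\{\sum_{j=1}^nP(e_j,f_j):(f_1,\dots,f_n)\text{ is a walk from $q$ to $r$}\Big\},
\]
where $\min\emptyset=\infty$. Let $m(w)$ be the least entry of $M(w)$. All matrix products will be min-plus products, $(AB)(q,r)=\min_{q'}[A(q,q')+B(q',r)]$, so that $M(ww')=M(w)M(w')$. Each row and column of $M(w)$ has a finite entry. Multiplying real matrices on either side by $M(w)$, or by a real matrix, does not increase the distance between them. By \cite[\S4.5]{LM}, there is $D\ge1$ such that all entries of $M(w)$ are finite whenever $|w|\ge D$.

The following estimates are close to those of \cite[\S4]{MY2}.

\begin{lemma}\label{lem:basic}
There is a constant $C\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] If $|w|\ge D$, then every entry of $M(w)$ is at most $m(w)+C$.
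\item[(b)] If $z$ is a subwalk of $w$, then $m(w)\le m(z)+C$. In particular, $m(w)\le C$.
\item[(c)] For every $n$, some walk $w$ of length $n$ has $m(w)\ge-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=4D\|P\|$, $B'=2|\cV{G}|\,\|P\|$ and $C=2B+2B'$. If $|w|\ge2D$, we can give a cheapest walk of Bob any prescribed endpoints by changing its first $D$ and last $D$ edges, at a cost of at most $B$. If $|w|<2D$, any two finite entries of $M(w)$ differ by at most $B$. This proves (a), with $B$ in place of $C$ and without using $\V_\infty=0$. It also shows that each row of any $M(w)$ has an entry at most $m(w)+B$. Hence
\begin{equation}\label{eq:add}
m(w)+m(w')\le m(ww')\le m(w)+m(w')+B.
\end{equation}
If $w$ is closed at $v_0$, then $m(w^j)\ge jm(w)$ for all $j$, so $\V_\infty=0$ forces $m(w)\le0$. Any walk $w$ extends to such a closed walk by adding at most $2|\cV{G}|$ edges, so $m(w)\le B'$. Two applications of \eqref{eq:add} now give (b). If (c) failed for $n$, there would be $\delta>0$ with $m\le-B-\delta$ on all walks of length $n$. Then $m\le-j\delta$ on all walks of length $jn$, and (a) would give $\V_\infty<0$.
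\end{proof}

A set $S\subseteq\N$ is \emph{syndetic} if, for some $R$, it meets $[n,n+R]$ for every $n\ge0$.

\begin{definition}
Let $v\in\cV{G}$, and let $E$ be a real $Q_v\times Q_v$ matrix. An \emph{$\varepsilon$-copy} of $E$ is a closed walk $u$ at $v$ with $|u|\ge D$ and $\|M(u)-E\|\le\varepsilon$. We call $E$ a \emph{pause at $v$} if $EE=E$ and, for each $\varepsilon>0$, the lengths of its $\varepsilon$-copies form a syndetic set. The vertex $v$ is regarded as part of the pause.
\end{definition}

A pause is a way for Alice to let a prescribed amount of time go by without loss. The equation $EE=E$ gives $\min E\le0\le\max E$, so $\|E\|\le C$ by Lemma~\ref{lem:basic}(a). Therefore, if $w$ leads from the vertex of a pause $E$ to the vertex of a pause $F$, then
\begin{equation}\label{eq:entries}
\big|(EM(w)F)(q,r)-m(w)\big|\le2C\qquad\text{for all }q,r.
\end{equation}

The \emph{pause game} is an alternating game whose positions are the pairs $(E,q)$, where $E$ is a pause at some $v$ and $q\in Q_v$. In one round, Alice chooses a pause $F$ and a walk $w$ from $v$ to the vertex of $F$. Bob then chooses the next position $(F,r)$ and pays $(EM(w)F)(q,r)$. For a bounded function $h$ on positions, put
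\[
\Phi h(E,q)=\sup_{w,F}\ \min_r\big[(EM(w)F)(q,r)+h(F,r)\big].
\]
The \emph{value of the pause game} is $c=\lim_{n}\frac1n\Phi^n0$. We will see that pauses exist, and that this limit exists and does not depend on the position.

\section{Asymptotics of the game with lookahead}\label{sec:main}

This section is devoted to the following theorem.

\begin{thm}\label{thm:main}
Let $G$ and $H$ be irreducible, and let $P:\cE{G}\times\cE{H}\to\R$.
\begin{enumerate}
\item[(i)] The pause game of $P-\V_\infty$ has a value $c\in[0,\infty)$, and
\[
\lim_{k\to\infty}k(\V_k-\V_\infty)=c.
\]
\item[(ii)] If $P$ is rational-valued, then $c$ is rational, and there is $L\in\N$ such that
\[
\frac{c}{k+L}\le\V_k-\V_\infty\le\frac{c}{k-L}\qquad\text{for all }k\ge2L.
\]
Both $c$ and $L$ can be computed from $G$, $H$, $P$, $v_0$ and $q_0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:gap}
For irreducible graphs and rational scores, $\V_k=\V_\infty$ for some $k$ if and only if $\V_k-\V_\infty=o(1/k)$. It is decidable whether this holds.
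\end{cor}

The main step is to show that a long walk either is costly for Alice or contains the same pause twice in a row. For real scores there can be infinitely many matrices to consider, and we adapt the ultrafilter proof of the Auslander--Ellis theorem. Let $p$ be a minimal idempotent ultrafilter on $\N$. It is non-principal and has the following properties \cite[Chapters 4 and 19]{HS}.
\begin{enumerate}
\item[(U1)] For every sequence $(a_n)$ in a compact metric space, $\plim_na_n=\plim_j\plim_na_{n+j}$.
\item[(U2)] If $\tau$ is a continuous self-map of a compact metric space and $\plim_n\tau^n\xi=\xi$, then $\{n:\tau^n\xi\in U\}$ is syndetic for every neighborhood $U$ of $\xi$.
\end{enumerate}

\begin{lemma}\label{lem:pause}
Let $\varepsilon>0$ and $T\ge0$. Every sufficiently long walk $z$ in $G$ with $m(z)\ge-T$ has a subwalk $uu'$ in which $u$ and $u'$ are $\varepsilon$-copies of the same pause. In particular, pauses exist.
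\end{lemma}

\begin{proof}
The last claim follows from the first by Lemma~\ref{lem:basic}(c). Suppose that there are arbitrarily long counterexamples. By compactness there is an infinite walk $y$, each finite subwalk of which occurs in a counterexample. Let $\sigma$ be the shift and put $x=\plim_n\sigma^ny$. Each finite subwalk $w$ of $x$ also occurs in a counterexample, so $-T-C\le m(w)\le C$ by Lemma~\ref{lem:basic}(b). By (U1) we have $\plim_n\sigma^nx=x$.

Let $v$ be the first vertex of $x$, and let $x[n]$ be its prefix of length $n$. For each fixed $j$, the last identity shows that
\begin{equation}\label{eq:return}
x[n]\text{ is closed at $v$ and }x[n+j]=x[n]\,x[j]\qquad\text{for $p$-almost all }n.
\end{equation}
The matrices $M(x[n])$ with $n\ge D$ are bounded, by Lemma~\ref{lem:basic}(a). Matrices of different shapes are regarded as points of a disjoint union, so $E=\plim_nM(x[n])$ exists, and it is a real $Q_v\times Q_v$ matrix. By (U1) and \eqref{eq:return},
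\begin{equation}\label{eq:idem}
E=\plim_j\plim_nM(x[n+j])=\plim_jEM(x[j])=EE.
\end{equation}

Consider the pairs $(x',A)$, where $x'$ is an infinite walk from some vertex $v'$ and $A$ is a real $Q_v\times Q_{v'}$ matrix. On these pairs define the continuous map
\[
\tau(x',A)=\big(\sigma x',AM(x'[1])\big).
\]
The orbit $\tau^n(x,E)=(\sigma^nx,EM(x[n]))$ has compact closure, and its $p$-limit is $(x,E)$ by \eqref{eq:idem}. Let $\delta>0$. By (U2), there is a syndetic set of $n$ for which $x[n]$ is closed at $v$ and $\|EM(x[n])-E\|\le\delta$. Fix a $\delta$-copy $u$ of $E$, which exists by the definition of $E$. For all these $n$, the walk $u\,x[n]$ is a $2\delta$-copy of $E$. Hence $E$ is a pause.

Finally, $x[n]$ is an $\varepsilon$-copy of $E$ for $p$-almost all $n$. Choose one such index $j$, and then another such index $n$ that satisfies \eqref{eq:return}. Then $x[n]\,x[j]$ is a subwalk of a counterexample, which is a contradiction.
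\end{proof}

Next we solve the pause game by the usual vanishing discount argument.

\begin{lemma}\label{lem:potential}
The pause game has a value $c\in[0,\infty)$. For each $\varepsilon>0$ there is a function $h$ on its positions such that
\[
0\le h\le5C,\qquad|\Phi h-h-c|\le\varepsilon,\qquad|h(E,q)-h(E',q)|\le\|E-E'\|,
\]
where in the last inequality $E$ and $E'$ are pauses at the same vertex.
\end{lemma}

\begin{proof}
By \eqref{eq:entries} and Lemma~\ref{lem:basic}(b), $\Phi$ maps bounded functions to bounded functions. It is monotone and commutes with adding constants, so it does not increase distances. Every function of the form $\Phi h$ satisfies the third inequality.

We claim that $\sup\Phi h-\inf\Phi h\le5C$. Take positions $(E,q)$ and $(E',q')$, and a shortest walk $a$ from the vertex of $E$ to that of $E'$. Then $m(a)\ge-C$. If $(w,F)$ is a move from $(E',q')$, then $(aw,F)$ is a move from $(E,q)$, and \eqref{eq:entries} gives, for every $r$,
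\[
(EM(aw)F)(q,r)\ge m(w)-3C\ge(E'M(w)F)(q',r)-5C.
\]
The claim follows.

For $0<\beta<1$, let $h_\beta$ be the fixed point of the contraction $\beta\Phi$. The function $\Phi h_\beta-h_\beta=(1-\beta)\Phi h_\beta$ takes its values in an interval $[c_-,c_+]$ of length at most $5C(1-\beta)$. By induction,
\[
h_\beta+nc_-\le\Phi^nh_\beta\le h_\beta+nc_+.
\]
So all limit points of $\frac1n\Phi^n0$, at all positions, lie in $[c_-,c_+]$. Since $\beta$ is arbitrary, $\frac1n\Phi^n0$ converges to a constant $c$ that lies in each of these intervals. We may take $h=h_\beta-\inf h_\beta$ with $\beta$ close to $1$.

If Alice always chooses the empty walk and $F=E$, then $n$ rounds earn her at least $\min E^n=\min E\ge-C$. Hence $c\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The idea is that one round of the pause game corresponds to about $k$ moves. Alice waits in a pause until Bob has been forced to answer her previous move. Bob cuts Alice's walk at pauses that lie near the far end of his field of view. We keep the normalizations of Section~\ref{sec:def}, fix $\varepsilon>0$, and take $h$ from Lemma~\ref{lem:potential}.

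\smallskip\noindent\emph{Alice's strategy.}
Choose a finite set $\mathcal N$ of pauses such that every pause is within $\varepsilon$ of a member of $\mathcal N$ at the same vertex. For each position $(E,q)$ with $E\in\mathcal N$, choose a move that attains $\Phi h(E,q)$ up to $\varepsilon$, and replace its pause by a nearby member of $\mathcal N$. The replacement changes both the payment and $h$ by at most $\varepsilon$. We obtain a move $(w,F)$ with $F\in\mathcal N$ and
\begin{equation}\label{eq:alicemove}
(EM(w)F)(q,r)+h(F,r)\ge h(E,q)+c-4\varepsilon\qquad\text{for all }r.
\end{equation}
Choose $R$ so large that these finitely many walks $w$ have length at most $R$, and that each member of $\mathcal N$ has an $\varepsilon$-copy with length in $[n,n+R]$ for every $n\ge0$. The number $R$ does not depend on $k$.

Alice first walks to the vertex of some $E\in\mathcal N$, and then plays in blocks. Suppose that she has played $t$ edges and that her current pause is $E$. She plays an $\varepsilon$-copy $u$ of $E$ with $k\le|u|\le k+R$. Before her next move she knows the vertex $q$ that Bob reached at time $t$. She takes the move $(w,F)$ assigned to $(E,q)$, and plays $w$ followed by an $\varepsilon$-copy $u'$ of $F$ with $|u'|\le R$. Her current pause is now $F$.

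The block $uwu'$ has length at most $k+3R$, and $\|M(uwu')-EM(w)F\|\le2\varepsilon$. If Bob ends the block at $r$, then by \eqref{eq:alicemove} its total score is at least $h(E,q)-h(F,r)+c-6\varepsilon$. These bounds telescope, so
\begin{equation}\label{eq:lower}
\V_k\ge\frac{c-6\varepsilon}{k+3R}.
\end{equation}
If the numerator is negative, this follows instead from $\V_k\ge0$.

\smallskip\noindent\emph{Bob's strategy.}
Choose $L\ge D$ so that the conclusion of Lemma~\ref{lem:pause}, with $T=9C$, holds for walks of length $L$. Let $k\ge2L$. Bob defines cut times $0=t_0<t_1<\cdots$, some of which he marks with a pause. The cut $t_0$ is unmarked. When he has to choose $f_{t_i+1}$, he can see the walk
\[
z=(e_{t_i+k-L+1},\dots,e_{t_i+k}).
\]
If $m(z)<-9C$, he makes an unmarked cut at $t_{i+1}=t_i+k$. Otherwise $z$ contains consecutive $\varepsilon$-copies $u,u'$ of a pause $E_{i+1}$. He then places the cut $t_{i+1}$ between $u$ and $u'$, and marks it with $E_{i+1}$.

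In both cases the block $b_i=(e_{t_i+1},\dots,e_{t_{i+1}})$ is visible to him, and $D\le k-L\le|b_i|\le k$. From his current vertex $q_i$ he can therefore reach any vertex $q_{i+1}$ of the appropriate class, paying $M(b_i)(q_i,q_{i+1})$. Put $\phi_i=h(E_i,q_i)$ if $t_i$ is marked, and $\phi_i=7C$ otherwise. We claim that he can choose $q_{i+1}$ so that
\begin{equation}\label{eq:bobmove}
M(b_i)(q_i,q_{i+1})+\phi_{i+1}\le\phi_i+c+3\varepsilon.
\end{equation}
There are three cases.
\begin{itemize}
\item If $t_{i+1}$ is unmarked, then by Lemma~\ref{lem:basic} all entries of $M(b_i)$ are at most $m(z)+2C<-7C$. The left side of \eqref{eq:bobmove} is then negative, while the right side is not.
\item If $t_{i+1}$ is marked and $t_i$ is not, the left side is at most $2C+5C=\phi_i$.
\item If both cuts are marked, then $b_i$ begins with an $\varepsilon$-copy of $E_i$ of length at most $L$, and ends with an $\varepsilon$-copy of $E_{i+1}$ that lies in $z$. They do not overlap, since $k\ge2L$. If $w$ is the walk between them, then $M(b_i)\le E_iM(w)E_{i+1}+2\varepsilon$. The best choice of $q_{i+1}$ makes the left side at most $\Phi h(E_i,q_i)+2\varepsilon\le\phi_i+c+3\varepsilon$.
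\end{itemize}
Summing \eqref{eq:bobmove} over $i$ gives
\begin{equation}\label{eq:upper}
\V_k\le\frac{c+3\varepsilon}{k-L}\qquad(k\ge2L).
\end{equation}
Letting first $k\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:lower} and \eqref{eq:upper} proves (i).

\smallskip\noindent\emph{Rational scores.}
By scaling we may assume that the original $P$ is integer-valued. We first recall why $\V_\infty$ is rational and computable (cf.\ \cite{Ga} and \cite[Theorem C]{MY2}). Define the \emph{type} of a walk $w$ with $|w|\ge D$ to be its pair of endpoints together with the matrix $M(w)-m(w)$. By the proof of Lemma~\ref{lem:basic}(a), there are finitely many types. When an edge is appended to $w$, the new type and the change in $m$ depend only on the edge and the old type. The types thus form a computable finite graph with integer weights. Its largest cycle mean is $\lim_n\frac1n\max_{|w|=n}m(w)=\V_\infty$. After subtracting $\V_\infty$ and scaling again, we may assume both that $P$ is integer-valued and that $\V_\infty=0$.

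Now pauses are integer matrices, so there are finitely many, and every $\frac12$-copy of a pause is a $0$-copy. Powers of a $0$-copy of an idempotent matrix are again $0$-copies. Hence the pauses are exactly the idempotent matrices $M(u)$ with $u$ closed and $|u|\ge D$, and Lemma~\ref{lem:pause} holds with $\varepsilon=0$. Since there are finitely many positions, passing to a limit in Lemma~\ref{lem:potential} gives $h$ with $0\le h\le5C$ and $\Phi h=h+c$.

By \eqref{eq:entries}, a move with $m(w)<-7C$ contributes a negative number to the supremum defining $\Phi h$. As $\Phi h\ge0$, such moves can be deleted without affecting the equation $\Phi h=h+c$. The remaining moves involve finitely many matrices $M(w)$, so the supremum is attained. Both strategies above therefore work with $\varepsilon=0$. Replacing $L$ by $\max(L,3R)$ in \eqref{eq:lower} and \eqref{eq:upper} gives the inequalities in (ii). The equation $\Phi h=h+c$ also shows that $c$ is the value of the finite mean payoff game formed by the remaining moves. This game has integer weights, so $c$ is rational.

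It remains to compute these objects. We can list all matrices $M(w)$ with $m(w)\ge-7C$, together with their endpoints and a representative walk for each. To do so, start from the empty walks and append edges one at a time. Discard a walk if its matrix and endpoints have already been found, or if $m<-8C$. By Lemma~\ref{lem:basic}(a) and (b), the search terminates and misses nothing. The list contains all pauses and determines the finite game, whose value can be computed \cite{ZP}. For $R$ we may take the greatest length of a representative. A suitable $L$ for Bob is found by testing $L=D,D+1,\dots$, and this search ends by Lemma~\ref{lem:pause}.
\end{proof}

The constant $c$ can be positive for the covering radius of a binary shift of finite type.

\begin{example}\label{ex:cover}
Consider the constrained system with forbidden words $11$, $1001$, $10001$ and $00000$. It is presented by the graph $H$ made of two cycles through $q_0$, labeled $10$ and $10000$. Let $G$ have one vertex and two loops, labeled $0$ and $1$, and let $P$ be the Hamming distance between labels. Write $(x_j)$ and $(y_j)$ for the bits of Alice and Bob, and $\Lambda_n$ for the number of long cycles that Bob has begun by time $n$. Then
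\begin{equation}\label{eq:hamming}
\sum_{j\le n}|x_j-y_j|=\frac n2+\frac32\Lambda_n+\sum_{j\le n,\ x_j=0}(2y_j-1)+O(1).
\end{equation}
Taking $x_j\equiv1$ shows that $\V_\infty\ge\frac12$. After a bounded time Bob can follow either of the two alternating sequences, and these are complementary. So the covering radius is $\V_\infty=\frac12$.

In the game with lookahead $k$, Alice writes $1$ except at times $j_1<j_2<\cdots$, chosen as follows. Put $j_0=0$, and let $t\le j_i+4$ be the first time from $j_i$ onward at which Bob is at $q_0$. Alice learns $t$ before she writes $x_{t+k+1}$. She takes $j_{i+1}\in\{t+k+1,t+k+2\}$ with $j_{i+1}-t$ odd. Then either $y_{j_{i+1}}=1$, or Bob begins a long cycle at a time in $(j_i,j_{i+1}]$. Each of her zeros thus adds at least $\frac12$ to \eqref{eq:hamming}, and
\[
\V_k\ge\frac12+\frac1{2(k+6)}\qquad\text{for all }k.
\]
Hence $c\ge\frac12$, and no deterministic encoder with bounded delay attains the covering radius.
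\end{example}

\section{Sharpness of the asymptotic formula}\label{sec:sharp}

For rational scores, Theorem~\ref{thm:main} gives $\V_k=\V_\infty+c/k+O(1/k^2)$, where $\V_\infty$ and $c$ can be computed exactly. This cannot be continued to the next term.

\begin{thm}\label{thm:undec}
There is no algorithm that, given irreducible graphs and an integer-valued score function with $\V_\infty=0$ and $c=3$, decides whether
\[
\V_k=\frac3k-\frac{12}{k^2}+o\Big(\frac1{k^2}\Big).
\]
This remains true when $H$ is the complete graph with loops on eight vertices and the scores lie in $\{0,1,2,3\}$.
\end{thm}

The proof uses a class of games whose values are easy to describe. Let $G_0$ be an irreducible graph with an initial vertex and with edge labels in $\{0,1,\dots,d\}$. Form $G$ by doubling each edge, so that Alice announces a bit $b$ along with every label. Let $H$ be the complete graph with loops on $\{0,1\}^d$. When Alice plays the label $\ell$ and the bit $b$, and Bob moves from $q$ to $q'$, the score is $\sum_{i=1}^d\pi_i$, where
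\[
\pi_i=\begin{cases}|q(i)-b|&\text{if }i=\ell,\\ |q(i)-q'(i)|&\text{otherwise.}\end{cases}
\]
Thus $q(i)$ is Bob's guess of the bit that will accompany the next label $i$. He may change it for free only when that label is played. We call this the \emph{guessing game} of $G_0$.

An occurrence of a nonzero label in a walk is \emph{$k$-fresh} if the label has occurred before, and at least $k$ other edges lie between its preceding occurrence and this one.

\begin{lemma}\label{lem:guess}
In the guessing game of $G_0$ we have $\V_\infty=0$. The value $\V_k$ is the supremum, over infinite walks in $G_0$ from the initial vertex, of the lower density of $k$-fresh occurrences.
\end{lemma}

\begin{proof}
Scores are nonnegative, and in the non-alternating game Bob can arrange to pay at most $d$ in total. So $\V_\infty=0$.

With lookahead $k$, let Bob change coordinate $i$ only at occurrences of $i$, setting it to the bit of the next occurrence whenever he can see that bit. He then pays at most $1$ for each fresh occurrence, and at most $d$ for everything else.

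Conversely, let Alice follow a fixed walk in $G_0$. Suppose that $i$ occurs freshly at time $t$, and last occurred at time $t'\le t-k-1$. She has seen $f_{t'}$, and announces the bit opposite to the $i$th coordinate of its target. The terms $\pi_i$ at the times in $(t',t]$ then add up to at least $1$.
\end{proof}

\begin{example}
Every positive rational $a/n$ occurs as $c$ for some integer scores. Let $d=1$, and let $G_0$ be a cycle of $n$ edges labeled $1$, with a loop labeled $0$ at each vertex. Multiply the scores by $a$, and charge Alice $a(n-1)$ on the last edge of the cycle. We still have $\V_\infty=0$. By the proof of Lemma~\ref{lem:guess}, a tour of the cycle with $\nu$ fresh occurrences is worth $a\nu-a(n-1)$ to Alice. This is positive only if $\nu=n$, and the fastest such tour takes $n(k+1)$ steps. Hence $\V_k=a/(n(k+1))$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
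We let Alice simulate a two-counter machine in such a way that errors are costly. This scheme is familiar from weighted automata \cite{ABK,DGM}. Here the counters are stored in the timing of the moves that Bob has not yet answered.

A machine consists of finitely many states and instructions. An instruction leads from one state to another. It has a guard, which specifies for each of the counters $n_1,n_2$ whether it is zero or positive. It also has an update $(\delta_1,\delta_2)\in\{-1,0,1\}^2$, which never decreases a zero counter. Say that the machine \emph{halts} if it can go from the configuration $(\mathrm{start},0,0)$ to $(\mathrm{stop},0,0)$. This property is undecidable \cite{Mi}.

We may assume that the states start and stop are distinct, and that every state lies on a path of instructions from start to stop. Add an \emph{idle} instruction from start to itself, and a \emph{restart} instruction from stop to start. Both require zero counters and leave them unchanged. The graph of instructions is now irreducible.

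Assign to the restart instruction the numbers $a_1=a_2=a_3=3$, and to every other instruction the numbers
\[
a_1=4-2\delta_1-\delta_2,\qquad a_2=4+\delta_1-\delta_2,\qquad a_3=4+\delta_1+2\delta_2.
\]
In all cases $1\le a_i\le7$, $a_2-a_1=3\delta_1$ and $a_3-a_2=3\delta_2$. The sum $a_1+a_2+a_3$ is $9$ for the restart and $12$ otherwise. A \emph{stage} of an instruction is a word
\[
1^{a_1}\,0^{\,7+3n_1-a_1}\;2^{a_2}\,0^{\,7+3n_2-a_2}\;3^{a_3}\,0^{\ell},
\]
where $\ell\ge0$ and $(n_1,n_2)$ satisfies the guard. The stages of an instruction form a regular language. Form $G_0$ by replacing each instruction with a trim finite automaton for this language, having one entrance with no incoming edges and one exit with no outgoing edges. Then $G_0$ is irreducible. We consider its guessing game, beginning at the state start, and take $k\ge14$.

A walk with finitely many nonzero labels has no effect on the supremum in Lemma~\ref{lem:guess}. Every other infinite walk is a sequence of stages. Let $s_i(j)$ be the time of the first letter $i$ in stage $j$, and let
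\[
g_i(j)=s_i(j+1)-s_i(j)-a_i(j)\qquad(i=1,2,3).
\]
The fresh occurrences are exactly the times $s_i(j+1)$ with $g_i(j)\ge k$. Since $s_{i+1}(j)-s_i(j)=7+3n_i(j)$ for $i=1,2$, we have
\begin{equation}\label{eq:gaps}
g_{i+1}(j)-g_i(j)=3\big(n_i(j+1)-n_i(j)-\delta_i(j)\big)\qquad(i=1,2).
\end{equation}
Call stage $j$ \emph{faulty} if one of these two numbers is nonzero. Define
\[
\omega_i(j)=\begin{cases}g_i(j)-k&\text{if }g_i(j)\ge k,\\ g_i(j)+4&\text{otherwise.}\end{cases}
\]
These numbers are nonnegative. If stage $j$ is faulty, then $\sum_i\omega_i(j)\ge3$: either some $g_i(j)<k$, or two of the $\omega_i(j)$ differ by at least $3$. Let $F_N$ be the number of fresh occurrences up to time $s_3(N+1)$, and let $R_N$ be the number of restarts among the first $N$ stages. Summing $a_i(j)+g_i(j)$ over $i$ and $j\le N$ gives
\begin{equation}\label{eq:count}
\sum_{i=1}^3\big(s_i(N+1)-s_i(1)\big)=(k+4)F_N+\sum_{j\le N}\sum_{i=1}^3\omega_i(j)-3R_N.
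\end{equation}

Suppose that the machine does not halt. If $j<j'$ are consecutive restart stages, then one of the stages $j,\dots,j'-1$ is faulty, since otherwise the stages between $j$ and $j'$ would describe a halting computation. So the double sum in \eqref{eq:count} is at least $3(R_N-1)$, and
\[
(k+4)F_N\le3s_3(N+1)+3.
\]
Hence $\V_k\le3/(k+4)$. Repeating the idle stage with $\ell=k-14$ attains this bound. Thus $\V_k=3/(k+4)$ for all $k\ge14$, and the expansion in the theorem holds.

Suppose instead that the machine halts. A halting computation followed by a restart is a cycle of some number $N$ of instructions. Let Alice repeat this cycle with the correct counter values. For large $k$ she can choose $\ell$ in each stage so that $g_1(j)=k$, and then $g_2(j)=g_3(j)=k$ by \eqref{eq:gaps}. By \eqref{eq:count} the cycle takes $N(k+4)-1$ steps, and it yields $3N$ fresh occurrences. On the other hand, in any walk the fresh occurrences of a label are at least $k+1$ steps apart. So for large $k$,
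\[
\frac3{k+4-1/N}\le\V_k\le\frac3{k+1}.
\]
Again $c=3$, but now $\liminf_kk^2(\V_k-3/k)\ge-12+3/N$, and the expansion fails.
\end{proof}

We turn to irrational scores. The next theorem shows that Corollary~\ref{cor:gap} fails for them, and that the convergence in Theorem~\ref{thm:main}(i) can be arbitrarily slow. The game is an irreducible version of \cite[Example 4.7]{MY1}, in which Bob may pay to change sides. Alice's strategy is built from Sturmian sequences, whose role in such optimization problems is known from \cite{BM}.

Fix an irrational $\alpha\in(0,1)$. Let $G$ have one vertex and two loops $e^+,e^-$, and put $a(e^+)=\alpha$ and $a(e^-)=\alpha-1$. Let $H$ be the complete graph with loops on $\{1,-1\}$, and let
\[
P_\alpha\big(e,(q,q')\big)=q'a(e)+\tfrac12|q-q'|.
\]

\begin{thm}\label{thm:irr}
For the score function $P_\alpha$ we have $\V_\infty=0$ and $c=0$, but $\V_k>0$ for every $k$. If $\alpha$ has bounded partial quotients, then $\V_k=\Theta(1/k^2)$. For every positive sequence $\eta_k\to0$, there is an irrational $\alpha$ such that $\V_k\ge\eta_k/k$ for infinitely many $k$.
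\end{thm}

\begin{proof}
Let $\theta_k$ be the length of the largest gap between the points $0,\alpha,\dots,k\alpha$ in $\R/\Z$. Then $\theta_k\ge1/(k+1)$ and $\theta_k\to0$. We will show that $\V_\infty\ge0$ and that, for $k\ge1$,
\begin{equation}\label{eq:irr}
\V_{2k}\le\frac{\theta_k}{k+1},\qquad\text{and}\qquad\V_k\ge\frac{\theta_k}{4(k+N)}\quad\text{whenever }\theta_N\le\frac{\theta_k}2.
\end{equation}

Let $q_j$ be Bob's vertex at time $j$, and say that he \emph{switches at $j$} if $q_{j+1}\ne q_j$. For any real sequence $(z_j)$, put $\gamma_j=a(e_j)-(z_j-z_{j-1})$. Summation by parts shows that the total score up to time $n$ is
\begin{equation}\label{eq:parts}
q_nz_n-q_0z_0+\sum_{j=1}^nq_j\gamma_j+\sum_{\text{switches }j<n}(1+2q_jz_j).
\end{equation}
If $|z_j|\le\frac12$, Alice can choose $e_{j+1}$ so that $z_{j+1}=z_j+a(e_{j+1})$ also satisfies $|z_{j+1}|\le\frac12$. Call this a \emph{rotation step}. It has $\gamma_{j+1}=0$ and $z_{j+1}\equiv z_j+\alpha\pmod1$. If she makes only rotation steps, then \eqref{eq:parts} is at least $-1$. So $\V_\infty\ge0$.

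For the upper bound, let $x_j=a(e_1)+\dots+a(e_j)$, and divide time into the intervals $I_i=[t_i,t_i+k]$, where $t_i=i(k+1)$. Let $[\mu_i-\rho_i,\mu_i+\rho_i]$ be the convex hull of $\{x_j:j\in I_i\}$. Since $x_j\equiv j\alpha\pmod1$, we have $2\rho_i\ge1-\theta_k$. Apply \eqref{eq:parts} to the bounded sequence given by $z_j=x_j-\mu_i$ for $j\in I_i$. Then $\gamma_{t_{i+1}}=\mu_{i+1}-\mu_i$, and all other $\gamma_j$ vanish.

With lookahead $2k$, Bob knows $x_j$ for all $j\in I_i\cup I_{i+1}$ when he chooses $f_{t_i+1}$. He arranges that $q_{t_{i+1}}(\mu_{i+1}-\mu_i)\le0$. If this requires a switch, he makes it at a time $j\in I_i$ with $q_jz_j=-\rho_i$, where it contributes $1-2\rho_i\le\theta_k$. This proves the first inequality in \eqref{eq:irr}.

For the lower bound, write $\theta=\theta_k$. Let $J\subset\R/\Z$ be the closed middle half of a largest gap between the points $\frac12-i\alpha$, $0\le i\le k$. Alice starts with $z_0=0$ and repeats the following procedure.
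\begin{enumerate}
\item She makes rotation steps until a time $j$ with $z_j\in J$ modulo $1$. Since $J$ has length $\theta/2\ge\theta_N$, this takes at most $N$ steps.
\item She makes $k$ more rotation steps. By the choice of $J$, all of $|z_j|,\dots,|z_{j+k}|$ are at most $\frac12-\frac\theta4$.
\item She now learns $q_j$, and replaces $z_{j+k}$ by $z_{j+k}-q_j\theta/4$. This keeps $|z_{j+k}|\le\frac12$ and makes $\gamma_{j+k}=q_j\theta/4$.
\end{enumerate}
All switch terms in \eqref{eq:parts} are nonnegative. The term $q_{j+k}\gamma_{j+k}$ equals $\pm\theta/4$. If it is negative, then Bob has switched at a time in $[j,j+k-1]$, and that switch contributes at least $\theta/2$. So Alice gains at least $\theta/4$ in each repetition, which lasts at most $k+N$ steps. This completes the proof of \eqref{eq:irr}, and the first assertion of the theorem follows.

Let $p_n/b_n$ be the convergents of $\alpha$, so that $|\alpha-p_n/b_n|<1/(b_nb_{n+1})$. The points $i\alpha$ with $0\le i<b_n$ lie within $1/b_n$ of distinct multiples of $1/b_n$, all on the same side. Hence $\theta_{b_n}\le2/b_n$. If the partial quotients are bounded, it follows that $\theta_k=\Theta(1/k)$. We may then take $N=O(k)$ in \eqref{eq:irr}, and since $\V_k$ is monotone we get $\V_k=\Theta(1/k^2)$.

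For the last assertion, choose the partial quotients one after another so that $b_{n+1}\ge8b_n$ and $\eta_k\le1/(32b_n)$ for $k=\lfloor b_{n+1}/2\rfloor$. For this $k$, the points $0,\alpha,\dots,k\alpha$ lie within $1/(2b_n)$ of multiples of $1/b_n$, all on the same side. So $\theta_k\ge1/(2b_n)$. The number $N=b_{n+1}\le3k$ satisfies $\theta_N\le2/N\le\theta_k/2$, and \eqref{eq:irr} gives $k\V_k\ge1/(32b_n)\ge\eta_k$.
\end{proof}

\section{Open questions about the game with lookahead}\label{sec:open}

Suppose that the scores are rational and $c>0$, and write $\V_k-\V_\infty=c/(k+d_k)$. The sequence $(d_k)$ is bounded by Theorem~\ref{thm:main}. By Theorem~\ref{thm:undec}, one cannot decide whether it tends to a given number.

\begin{quest}
Is there always an $n\in\N$ such that $(d_k)$ converges along each residue class modulo $n$?
\end{quest}

Our algorithm for $c$ lists a large set of matrices, and we have made no attempt to make it efficient.

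\begin{quest}
What is the complexity of deciding whether $c=0$? Is there a simple description of the irreducible constrained systems whose covering radius is attained with bounded delay?
\end{quest}

\end{document}
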